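# A short convergence proof for a prediction-correction primal-dual hybrid gradient method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Bing, Sui and Sun proved that their prediction-correction primal-dual hybrid gradient (PC-PDHG) method converges for convex programs with linear equality or inequality constraints. We give a shorter proof of their contraction estimate and convergence theorem, with the same constant and the same parameter range. As in their proof, the Lagrangian must have a saddle point, and the correction must use a subgradient that certifies the optimality of the prediction. Examples show that neither condition can be dropped. The idea is to split the correction direction into the classical contraction direction and a normal vector. A projected step along a normal vector incurs no quadratic error, so the contraction estimate follows from expanding one square. No monotone operator and no limit of subgradients is needed.

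**KEYWORDS:** contraction method, normal vector, saddle point, global convergence

**MSC2010:** 90C25 90C30

## INTRODUCTION

Given a convex, possibly nonsmooth function $\theta:\mathbb R^n\to\mathbb R$, a nonempty closed convex set $\mathcal X\subseteq\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, we study the problem

$$\min\{\theta(x)\mid Ax=b\ (\text{or}\geqslant b),\ x\in\mathcal X\}.\tag{1}$$

Put $\Lambda=\mathbb R^m$ for equality constraints and $\Lambda=\mathbb R^m_+$ for inequality constraints. On $\mathcal W=\mathcal X\times\Lambda$, whose points we write as $w=(x,\lambda)$, the Lagrangian is

$$\mathcal L(x,\lambda)=\theta(x)-\lambda^{\mathrm T}(Ax-b).$$

For parameters $r,s>0$, one step of the primal-dual hybrid gradient (PDHG) method [1] maps $w^k$ to the point $\tilde w^k$ given by

$$\begin{aligned}\tilde x^k&=\arg\min_{x\in\mathcal X}\Big\{\mathcal L(x,\lambda^k)+\frac r2\|x-x^k\|^2\Big\},\\ \tilde\lambda^k&=\arg\max_{\lambda\in\Lambda}\Big\{\mathcal L(\tilde x^k,\lambda)-\frac s2\|\lambda-\lambda^k\|^2\Big\}.\end{aligned}\tag{2}$$

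Iterating this map can diverge [2]. Bing, Sui and Sun [3] therefore use $\tilde w^k$ only as a prediction, and correct $w^k$ by a projected step along a subgradient direction of $\mathcal L$ at $\tilde w^k$. They prove global convergence for $rs>\|A^{\mathrm T}A\|/4$ and any relaxation factor $\gamma\in(0,2)$.

Their method descends from the projection and contraction methods of He [4] and Sun [5], in which two directions share one step length. The first direction is a multiple, or a simple transform, of the residual $w^k-\tilde w^k$, and it is analysed by expanding a square. The second is the operator value at $\tilde w^k$, and it has required more work. For variational inequalities it is treated by Cai, Gu and He [6] and by Dong, Jiang and Gibali [7]. He [8] constructs methods of the second kind for convex optimization.

The closest full proofs that we have examined are those of Refs. 3 and 7, and they follow one pattern. They apply a strengthened projection inequality, use monotonicity to compare $\tilde w^k$ with a solution, insert the new iterate into the resulting inequality, and regroup the cross terms to complete a square. Ref. 3 then passes to the limit in a subgradient, which requires the local boundedness and closedness of $\partial\theta$.

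In this paper we reduce the second direction to the first. Their difference is a normal vector to $\mathcal W$, and a one-line lemma shows that such a vector contributes only a linear term to the squared distance. What remains is the expansion of a square already used for the first direction. The monotone multifunction, the regrouping and the limit of subgradients all disappear. We assume only that a saddle point exists and that the subgradient is chosen as in the proof in Ref. 3.

What we offer is this shorter route; its ingredients are known. Lemma 1 is a case of the standard inequality for a proximal step (see Lemma 3.3 of Ref. 9), although we prove it directly. The normal vector is the analogue of the one that defines the half-space in the subgradient extragradient method [10]. Taking limits in function values and concluding by Fejér monotonicity is standard in He's framework; a recent instance is Theorem 3.1 of Xu and He [11]. Our comparison of proofs is with Refs. 3 and 7, and we have not made a line-by-line comparison with Ref. 8.

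## PRELIMINARIES

This section fixes the notation and identifies the solution set. Norms are Euclidean for vectors and spectral for matrices, and $\|v\|_S^2=v^{\mathrm T}Sv$.

We use two textbook facts from Ref. 12 (Corollary 10.1.1 and Theorems 23.8 and 27.4). First, a finite convex function on a Euclidean space is continuous. Second, let $f$ and $h$ be finite convex functions with $h$ differentiable, and let $\mathcal C$ be closed and convex. Then $u\in\mathcal C$ minimizes $f+h$ on $\mathcal C$ if and only if some $\xi\in\partial f(u)$ satisfies

$$(v-u)^{\mathrm T}(\xi+\nabla h(u))\geqslant0,\quad\forall v\in\mathcal C.\tag{3}$$

In particular, the orthogonal projection $p=P_{\mathcal W}(y)$ satisfies

$$(y-p)^{\mathrm T}(w-p)\leqslant0,\quad\forall w\in\mathcal W.\tag{4}$$

As in Ref. 3, let $\mathcal W^*$ consist of the points $w^*\in\mathcal W$ for which some $\xi^*\in\partial\theta(x^*)$ satisfies

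$$(x-x^*)^{\mathrm T}(\xi^*-A^{\mathrm T}\lambda^*)+(\lambda-\lambda^*)^{\mathrm T}(Ax^*-b)\geqslant0,\quad\forall w\in\mathcal W.\tag{5}$$

By (3), this says that $x^*$ minimizes $\mathcal L(\cdot,\lambda^*)$ on $\mathcal X$ and $\lambda^*$ maximizes $\mathcal L(x^*,\cdot)$ on $\Lambda$. Thus $\mathcal W^*$ is the set of saddle points, that is, of $w^*\in\mathcal W$ with

$$\mathcal L(x^*,\lambda)\leqslant\mathcal L(x,\lambda^*),\quad\forall w\in\mathcal W.\tag{6}$$

For such a point, $x^*$ solves (1). Indeed, the maximality of $\lambda^*$ on the cone $\Lambda$ forces $x^*$ to be feasible with $(\lambda^*)^{\mathrm T}(Ax^*-b)=0$. Hence $\theta(x^*)\leqslant\mathcal L(x,\lambda^*)\leqslant\theta(x)$ for every feasible $x$.

Our only assumption on the problem is the following.

**(A)** The set $\mathcal W^*$ is nonempty.

Convergence to a point of $\mathcal W^*$ plainly requires (A). Ref. 3 obtains (A) by assuming that (1) has a solution $x^*$ and that the normal cones satisfy $N_{\mathcal H\cap\mathcal X}=N_{\mathcal H}+N_{\mathcal X}$ on $\mathcal H\cap\mathcal X$. Here $\mathcal H=\{x:Ax=b\}$, which must be read as $\{x:Ax\geqslant b\}$ for inequality constraints (see Example 2).

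For completeness we check this implication. By (3), some $\xi^*\in\partial\theta(x^*)$ has $-\xi^*\in N_{\mathcal H}(x^*)+N_{\mathcal X}(x^*)$. Farkas' lemma gives

$$N_{\mathcal H}(x^*)=\{-A^{\mathrm T}\lambda:\lambda\in\Lambda,\ \lambda^{\mathrm T}(Ax^*-b)=0\}.$$

So some $\lambda^*\in\Lambda$ satisfies $A^{\mathrm T}\lambda^*-\xi^*\in N_{\mathcal X}(x^*)$ and $(\lambda^*)^{\mathrm T}(Ax^*-b)=0$. Both terms in (5) are then nonnegative.

## THE PC-PDHG METHOD AND ITS GLOBAL CONVERGENCE

We first recall the method of Ref. 3. Let

$$Q=\begin{pmatrix}rI_n&A^{\mathrm T}\\0&sI_m\end{pmatrix},\qquad S=\frac{Q+Q^{\mathrm T}}2.$$

**Algorithm 1 (PC-PDHG method)**

*Step 1: Initialization.* Take $r,s>0$ with $rs>\|A^{\mathrm T}A\|/4$, $\gamma\in(0,2)$, $\varepsilon\geqslant0$, $w^0\in\mathcal W$ and $k=0$.

*Step 2: Prediction.* Compute $\tilde w^k$ from (2), together with any $\tilde\xi^k\in\partial\theta(\tilde x^k)$ such that

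$$(x-\tilde x^k)^{\mathrm T}\{\tilde\xi^k-A^{\mathrm T}\lambda^k+r(\tilde x^k-x^k)\}\geqslant0,\quad\forall x\in\mathcal X.\tag{7}$$

*Step 3: Stopping test.* Put $e^k=w^k-\tilde w^k$, and stop if $\|e^k\|\leqslant\varepsilon$.

*Step 4: Correction.* Put $w^{k+1}=P_{\mathcal W}[w^k-\gamma\alpha_kd^k]$, where

$$d^k=\begin{pmatrix}\tilde\xi^k-A^{\mathrm T}\tilde\lambda^k\\A\tilde x^k-b\end{pmatrix},\qquad\alpha_k=\frac{\|e^k\|_S^2}{\|Qe^k\|^2}.$$

Increase $k$ by one and return to Step 2.

**Remark 1** A subgradient satisfying (7) exists by (3). The statement of the algorithm in Ref. 3 does not list (7), but the proof there uses it, as its inequality (15). Example 1 shows that convergence can fail without it.

**Remark 2** For $e=(u,\mu)\neq0$, the condition $\|A\|^2<4rs$ gives

$$e^{\mathrm T}Se=e^{\mathrm T}Qe\geqslant r\|u\|^2-\|A\|\,\|u\|\,\|\mu\|+s\|\mu\|^2>0.$$

Hence $S$ is positive definite and $\alpha_k\geqslant\alpha:=\lambda_{\min}(S)/\|Q^{\mathrm T}Q\|>0$.

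The proof uses two properties of $d^k$. The first is the splitting

$$d^k=Qe^k+g^k,\qquad g^k=\begin{pmatrix}\tilde\xi^k-A^{\mathrm T}\lambda^k+r(\tilde x^k-x^k)\\A\tilde x^k-b+s(\tilde\lambda^k-\lambda^k)\end{pmatrix}.\tag{8}$$

The blocks of $g^k$ are the vectors in the optimality conditions of the two subproblems in (2). So $g^k$ is an inward normal to $\mathcal W$ at $\tilde w^k$:

$$(w-\tilde w^k)^{\mathrm T}g^k\geqslant0,\quad\forall w\in\mathcal W.\tag{9}$$

The second is the subgradient inequality for $\theta$, which gives, for all $w\in\mathcal W$,

$$\begin{aligned}(w-\tilde w^k)^{\mathrm T}d^k&=(x-\tilde x^k)^{\mathrm T}\tilde\xi^k-(\tilde\lambda^k)^{\mathrm T}(Ax-b)+\lambda^{\mathrm T}(A\tilde x^k-b)\\&\leqslant\mathcal L(x,\tilde\lambda^k)-\mathcal L(\tilde x^k,\lambda).\end{aligned}\tag{10}$$

The next lemma shows that a projected step against an inward normal $g$ produces no term in $\|g\|^2$.

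**Lemma 1** *Let $u,g\in\mathbb R^{n+m}$ satisfy $(w-u)^{\mathrm T}g\geqslant0$ for all $w\in\mathcal W$. Then, for all $z\in\mathbb R^{n+m}$ and $w\in\mathcal W$,*

$$\|P_{\mathcal W}(z-g)-w\|^2\leqslant\|z-w\|^2+2(w-u)^{\mathrm T}g.$$

*Proof:* With $p=P_{\mathcal W}(z-g)$, we have

$$\|p-w\|^2-\|z-w\|^2\leqslant2(p-w)^{\mathrm T}(p-z)\leqslant2(w-p)^{\mathrm T}g\leqslant2(w-u)^{\mathrm T}g.$$

The first inequality discards $-\|p-z\|^2$, the second is (4), and the third is the hypothesis at $p$. □

The contraction property is now immediate.

**Theorem 1** *For every $w^*\in\mathcal W^*$, each correction step of Algorithm 1 satisfies*

$$\|w^{k+1}-w^*\|^2\leqslant\|w^k-w^*\|^2-c_0\|w^k-\tilde w^k\|_S^2,\tag{11}$$

*where $c_0=\alpha\gamma(2-\gamma)>0$.*

*Proof:* Put $t=\gamma\alpha_k$ and $z=w^k-tQe^k$. By (8), $w^{k+1}=P_{\mathcal W}(z-tg^k)$. By (9), Lemma 1 applies with $u=\tilde w^k$ and $g=tg^k$. Expanding $\|z-w\|^2$ and using $w-w^k=(w-\tilde w^k)-e^k$, we obtain, for every $w\in\mathcal W$,

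$$\begin{aligned}\|w^{k+1}-w\|^2&\leqslant\|z-w\|^2+2t(w-\tilde w^k)^{\mathrm T}g^k\\&=\|w^k-w\|^2+2t(w-\tilde w^k)^{\mathrm T}d^k-2t\|e^k\|_S^2+t^2\|Qe^k\|^2.\end{aligned}\tag{12}$$

The last two terms sum to $-\gamma(2-\gamma)\alpha_k\|e^k\|_S^2\leqslant-c_0\|e^k\|_S^2$. At $w=w^*$, the term containing $d^k$ is nonpositive by (10) and (6). □

**Theorem 2** *Assume (A). If $\varepsilon=0$, then Algorithm 1 either stops at a point of $\mathcal W^*$ or generates a sequence $\{w^k\}$ converging to a point of $\mathcal W^*$. If $\varepsilon>0$, it stops after finitely many steps.*

*Proof:* By (8)–(10),

$$\mathcal L(x,\tilde\lambda^k)-\mathcal L(\tilde x^k,\lambda)\geqslant(w-\tilde w^k)^{\mathrm T}Qe^k,\quad\forall w\in\mathcal W.\tag{13}$$

If $e^k=0$, this is (6) for the point $w^k=\tilde w^k$, so $w^k\in\mathcal W^*$.

Suppose that the algorithm never stops. By (A) and (11), $\{w^k\}$ is bounded and $e^k\to0$, which forces $\varepsilon=0$. Let $\hat w\in\mathcal W$ be the limit of a subsequence of $\{w^k\}$. Along this subsequence $\tilde w^k\to\hat w$ as well, so (13) and the continuity of $\mathcal L$ give (6) for $\hat w$. Thus $\hat w\in\mathcal W^*$. By (11), $\|w^k-\hat w\|$ is nonincreasing. It tends to zero along a subsequence, and hence $w^k\to\hat w$. □

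**Remark 3** The term discarded in Lemma 1 is $\|w^k-w^{k+1}-tQe^k\|^2$. It corresponds to the square that Refs. 3 and 7 reach by regrouping. The estimate is therefore the same as theirs, and the splitting (8) produces it without that calculation.

**Remark 4** Inequality (12) also gives the ergodic rate left as future work in Ref. 3, by the usual averaging argument [6, 8, 13]. After $N\geqslant1$ corrections, put $\bar w=\sum_{k<N}\alpha_k\tilde w^k/\sum_{k<N}\alpha_k$. By (10) and (12),

$$2\gamma\alpha_k\{\mathcal L(\tilde x^k,\lambda)-\mathcal L(x,\tilde\lambda^k)\}\leqslant\|w^k-w\|^2-\|w^{k+1}-w\|^2.$$

Summing over $k<N$, and using that $\mathcal L$ is convex in $x$ and affine in $\lambda$, we get

$$\mathcal L(\bar x,\lambda)-\mathcal L(x,\bar\lambda)\leqslant\frac{\|w^0-w\|^2}{2\gamma\alpha N},\quad\forall w\in\mathcal W.$$

## EXAMPLES

The two examples below, computed exactly, explain why (7) and (A) appear in our statements.

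**Example 1** Consider $\min\{|x|\mid x=0,\ x\in\mathbb R\}$, for which $\mathcal W^*=\{0\}\times[-1,1]$. Take $r=s=\gamma=1$, $\varepsilon<\frac12$ and $w^0=(\frac12,0)$. Then $\tilde w^0=(0,0)$, $e^0=Qe^0=(\frac12,0)$ and $\alpha_0=1$.

Condition (7) selects $\tilde\xi^0=\frac12$, which gives $w^1=(0,0)\in\mathcal W^*$. The subgradient $0\in\partial\theta(0)$ violates (7) and gives $d^0=0$. If it is chosen at every step, the iterates stay at the infeasible point $w^0$. Thus both theorems fail for an arbitrary subgradient.

**Example 2** Minimize $x_1$ over the disc $\mathcal X=\{x:x_1^2+(x_2+1)^2\leqslant1\}$, subject to $x_2\geqslant0$ and $x_2\geqslant-1$. The origin is the only feasible point, so it solves (1). The set $\{x:Ax=b\}$ is empty, so the normal cone condition holds vacuously for that set.

However, (5) would require $(-1,\lambda_1^*+\lambda_2^*)\in N_{\mathcal X}(0)=\{0\}\times\mathbb R_+$, which is impossible. Hence $\mathcal W^*$ is empty. Solvability of (1) therefore cannot replace (A), and for inequality constraints it is not enough to impose the normal cone condition on $\{x:Ax=b\}$.

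## CONCLUSIONS

The correction direction of the PC-PDHG method is the classical contraction direction plus a normal vector, and the normal vector adds no quadratic error. This gives a short proof of the contraction estimate and the global convergence theorem of Ref. 3. The proof covers the full range $rs>\|A^{\mathrm T}A\|/4$ and $0<\gamma<2$, whenever a saddle point exists and the subgradient satisfies (7). The same inequality yields an $\mathcal O(1/N)$ ergodic bound.
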